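\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tO}{\widetilde{O}}

\title{Nearly Optimal Relative-Error Estimation of\\ Total Variation Distance in Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $d$ be the total variation (TV) distance between two autoregressive distributions over sequences of length $n$. We show how to approximate $d$ within a factor $1\pm\gamma$, for any fixed $\gamma>0$ and however small $d$ is, with a number of queries that is nearly linear in $n$.
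\begin{itemize}
\item With next-token \emph{samples}, $\tO(nK/d^2)$ queries suffice, where $K$ bounds the next-token support size. This is optimal in $n$, $K$ and $d$ simultaneously, up to logarithmic factors. The previous bound, due to Price, Tian, Xun and Zhu, was $\tO(n^2K/d^2)$.
\item With \emph{noisy logits} of relative variance $\sigma^2$, $\tO(n\sigma^2/d^2+nK/d)$ queries suffice. If the noise inflates no probability by more than a constant factor, then $K$ disappears and the bound is again optimal.
\item On $\{0,1\}^n$, distance at most $\eps$ can be distinguished from distance at least $(1+\gamma)\eps$ with $\tO(n/\eps^2)$ prefix samples. This bound was known only for testing exact equality.
\end{itemize}
The estimator never computes the probability of a sequence, which requires quadratically many samples. It samples from exponential tilts of the likelihood ratio, and it repeatedly conditions the generation process on statistics that can be measured cheaply.
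\end{abstract}

\section{Introduction}

Two deployments of one language model usually generate slightly different distributions. An auditor therefore learns little from a test of exact equality. The useful question is how large the difference is: whether a new inference stack has TV distance $0.001$ or $0.002$ from the reference, for instance. This asks for a small distance to a fixed \emph{relative} accuracy. Its decision version is tolerant testing.

Price, Tian, Xun and Zhu~\cite{PTXZ26} study TV estimation for distributions $\pi,\mu$ over $\Sigma^n$ that are accessed one token at a time. Given next-token samples at prefixes of its choice, their algorithm reaches additive error $\eps$ with $\tO(n^2K/\eps^2)$ queries, where $K$ bounds the support of each next-token distribution. Their lower bound is linear in $n$, and they ask whether the quadratic dependence can be avoided.

There is a concrete obstacle. Their estimator and its predecessors approximate $\pi(x)$ and $\mu(x)$ on sampled sequences $x$, and Adar~\cite{Ada25} proved that one such approximation already needs $\Omega(n^2)$ samples. Nearly linear algorithms are known for testing exact equality~\cite{AFL24}. These pass through per-token divergences, which do not determine the TV distance even up to a constant factor.

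We show that tolerance is nearly free as far as $n$ and the distance are concerned. Every fixed relative accuracy can be reached at the optimal cost, up to logarithmic factors.

\subsection{Our results}

Write $d=\TV(\pi,\mu)$. The notation $\tO_\gamma$ hides a fixed power of $\log(n/d)$, or of $\log(n/\eps)$ when a threshold $\eps$ is given, and a factor $\exp(\gamma^{-2}\log^{O(1)}(1/\gamma))$. The power of the logarithm does not depend on $\gamma$.

\paragraph{Sample access.} A query names a prefix and returns a draw of the next token.

\begin{theorem}[Informal, cf.\ Corollary~\ref{cor:main}, Theorem~\ref{thm:lower}]\label{thm:intro-sample}
Without knowing $d>0$ in advance, one can estimate it within a factor $1\pm\gamma$ using $\tO_\gamma(nK/d^2)$ next-token samples, with probability at least $\frac9{10}$. One can distinguish $d\le\eps$ from $d\ge(1+\gamma)\eps$ with $\tO_\gamma(nK/\eps^2)$ samples, and $\Omega(nK/(\eps^2\log K))$ are necessary.
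\end{theorem}

Prefixes of binary strings are dyadic intervals. So the same tolerant test runs on distributions over $\{1,\dots,N\}$ with $\tO_\gamma(\log N/\eps^2)$ samples conditioned on intervals. This matches the non-tolerant bound of~\cite{AFL24} up to powers of $\log(\log N/\eps)$. Even uniformity testing needs $\Omega(\log N/\log\log N)$ interval queries~\cite{CRS15}.

\paragraph{Noisy logits.} Here a query returns an unbiased random version of the whole next-token distribution, with relative variance $\sigma^2$. A sample is the special case of a one-hot answer, for which $\sigma^2\le K$. We call the noise \emph{$\rho$-bounded} if no reported probability exceeds $\rho$ times the true one.

\begin{theorem}[Informal, cf.\ Theorems~\ref{thm:main} and~\ref{thm:lower}]\label{thm:intro-noisy}
With noisy logits, $\tO_\gamma\big(n\sigma^2/d^2+n\min(K,\rho)/d\big)$ queries suffice for a $1\pm\gamma$ approximation, where $\rho=\infty$ is allowed. For fixed $\gamma$, this is optimal up to logarithmic factors whenever $\min(K,\rho)=O(1+\sigma^2/d)$.
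\end{theorem}

In particular, bounded noise with $\sigma^2\le d$ costs only logarithmic factors over exact logits, at every sequence length. Table~\ref{tab:summary} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
\textbf{Oracle}&\textbf{Prior upper}~\cite{PTXZ26}&\textbf{New upper}&\textbf{Lower}\\
\midrule
Sampling&$n^2K/\eps^2$&$nK/\eps^2$&$nK/\eps^2$\\
Noisy logit&$(n+n^2\sigma^2)/\eps^2$&$nK/\eps+n\sigma^2/\eps^2$&$n/\eps+n\sigma^2/\eps^2$\\
$O(1)$-bounded noisy logit&$(n+n^2\sigma^2)/\eps^2$&$n/\eps+n\sigma^2/\eps^2$&$n/\eps+n\sigma^2/\eps^2$\\
\bottomrule
\end{tabular}
\caption{Queries for distinguishing $d\le\eps$ from $d\ge(1+\gamma)\eps$, for fixed $\gamma$, without logarithmic factors.}
\label{tab:summary}
\end{table}

The overhead is exponential in roughly $\gamma^{-2}$. We therefore do not improve on~\cite{PTXZ26} when the required error is far below $d$, say $d/\log n$.

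\paragraph{Techniques.} The distance is the expectation of a Lipschitz function of $Z=\log(\pi(x)/\mu(x))$. At nearly linear cost we cannot evaluate $Z$, which is a sum of $n$ tiny terms of unknown sign. We can, however, evaluate sums of second-order terms, such as the accumulated variance $V$ of $Z$. We can also steer the generation so as to sample from $\pi e^{\theta Z}$, up to a second-order weight. Approximating the Lipschitz function by $T$ exponentials then gives error about $\E\sqrt{V/T}$, at a cost of $e^{O(T)}$.

This does not give the relative error we want. Suppose $Z$ behaves like a random walk that starts at height $d$ and is absorbed at zero. It reaches each height $s$ with probability about $d/s$, so $\E\sqrt V\approx d\log(1/d)$. We would need $T\approx\log^2(1/d)$, and the cost would be superpolynomial in $1/d$.

Our main idea is to \emph{condition on what has been measured}. For a testable event $A$, the increments of the martingale $\E[Z\mid\text{prefix},A]$ differ from those of $Z$ by a term that can be estimated by sampling continuations. So this martingale can also be tilted, and its variance can also be measured. In the example, it is constant once we condition on absorption. In general, conditioning on the measured statistics replaces the ratio between the $L^2$ and $L^1$ deviations of $Z$ by its logarithm. Applying this bound twice makes the cost of the exponential approximation polylogarithmic.

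\subsection{Related work}

\textbf{TV estimation under conditional access.}
Before~\cite{PTXZ26}, prefix-based estimators used $\tO(n^3|\Sigma|/\eps^5)$ queries in general~\cite{MKP25}. For binary strings they used $\tO(n^2/\eps^4)$, first with one distribution known~\cite{BCPSS24} and then with both unknown~\cite{Ada25}. The equality tester of Adar, Fischer and Levi~\cite{AFL24} detects a sum of per-token $\chi^2$ divergences by Levin's work-balancing method. Lemma~\ref{lem:sums} is an estimation version of that idea. Our lower bound for large $K$ combines the rare-escape embedding of~\cite{PTXZ26} with the tolerant testing bound of Canonne, Jain, Kamath and Li~\cite{CJKL22}. The contribution of this paper is the upper bound.

\textbf{Relative approximation for explicit models.}
Relative approximations of the TV distance are known for product distributions~\cite{FGJW23,ABG26}, Markov chains~\cite{FLL24}, and mixtures of products and structured circuits~\cite{BCFM26}. These algorithms read the parameters of a structured model. Ours sees only oracle answers and allows arbitrary dependence on the prefix.

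\textbf{Sources of the tools.}
Estimating a nonsmooth functional through polynomial approximation goes back to~\cite{LNS99,CL11}. Lemma~\ref{lem:weak} is a variant of Burkholder's weak-type inequality~\cite{Bur66}, and separating the small and large jumps of a martingale follows Davis~\cite{Dav70}. Lemma~\ref{lem:sat}(a) is a Hellinger-process argument~\cite{JS03}. Adding a telescoping potential to increments is the device of reward shaping~\cite{NHR99}; it was recently used to reduce variance under language models~\cite{RGVC26}. We also use threshold sampling~\cite{DLT05} and Lahiri's unbiased ratio estimator~\cite{Lah51}.

\section{Preliminaries}

\subsection{Notation}

The letters $C,c$ denote positive universal constants that may change between occurrences. We write $\E[X;\mathcal E]=\E[X\ind(\mathcal E)]$, and $[t]_r$ for $t$ clipped to $[-r,r]$. Throughout, $n\ge2$.

Let $p_v$ and $q_v$ be the next-token distributions of $\pi$ and $\mu$ at the prefix $v$, and let $\nu_v=(p_v+q_v)/2$. An \emph{edge} is a pair $e=(v,a)$ with $\nu_v(a)>0$, and a string is identified with its path of edges. Put
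\[
\delta(e)=\frac{p_v(a)-q_v(a)}{p_v(a)+q_v(a)},\qquad\text{so that}\qquad p_v=\nu_v(1+\delta),\quad q_v=\nu_v(1-\delta),\quad\sum_a\nu_v(a)\delta(v,a)=0.
\]
With $\ell(t)=\log\frac{1+t}{1-t}$ and the $1$-Lipschitz function $F(z)=(1-e^{-z})_+$, we have
\begin{equation}\label{eq:rep}
Z(x):=\log\frac{\pi(x)}{\mu(x)}=\sum_{e\in x}\ell(\delta(e)),\qquad d=\E_{x\sim\pi}F(Z(x)).
\end{equation}

Let $\psi(t)=\min(t^2,|t|)$. For a scale $\kappa\in(0,1]$, define
\[
w_\kappa(v)=\sum_a\nu_v(a)\,\psi\big(\delta(v,a)/\kappa\big),\qquad
b_\kappa(v,a)=\min\big\{3,\ \psi(\delta(v,a)/\kappa)+w_\kappa(v)\big\}.
\]
The \emph{activity} $B_\kappa$ of a path is the sum of $b_\kappa$ over its edges. Since $r\psi(t)\le\psi(rt)\le r^2\psi(t)$ for $r\ge1$, for $\kappa\le s$ we have
\begin{equation}\label{eq:scales}
B_s\le B_\kappa\le(s/\kappa)^2B_s,\qquad\text{and}\qquad
B_\kappa\le2\ \Longrightarrow\ B_s\le2\kappa/s\ \text{ and }\ \max_e|\delta(e)|\le2\kappa .
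\end{equation}

\subsection{Oracle definitions}

The access model is that of~\cite{PTXZ26}, with the optional parameter $\rho$ added.

\begin{definition}[Noisy prefix distribution oracle]
Given a prefix $v$, the oracle for $\pi$ returns an independent random probability vector $\widehat p$, whose law depends only on $v$, such that
\[
\E\widehat p=p_v,\qquad\sum_{a:\,p_v(a)>0}\frac{\Var[\widehat p(a)]}{p_v(a)}\le\sigma^2 .
\]
It is \emph{$\rho$-bounded} if $\widehat p\le\rho\,p_v$ entrywise almost surely. The oracle for $\mu$ is defined in the same way.
\end{definition}

Drawing a token from $\widehat p$ gives a sample from $p_v$. Conversely, a \emph{prefix sampler}, which returns $a\sim p_v$, is such an oracle with $\widehat p$ the point mass at $a$ and $\sigma^2\le K$. The algorithm knows $\sigma$, $K$ and $\rho\in[1,\infty]$, and we set $K_*=\min(K,\rho)$. At a prefix of $\mu$-probability zero, the oracle for $\mu$ may answer according to any fixed $q_v$ obeying the same bounds, or report an error. In the latter case we take $q_v=p_v$.

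\begin{problem}[Relative-error TV estimation]\label{prob}
Given $\eps\in(0,1]$ and $\gamma\in(0,\frac12]$, output $\widehat d$ such that $|\widehat d-d|\le\gamma(d+\eps)$ with probability at least $\frac9{10}$.
\end{problem}

\subsection{Properties of TV distance}

\begin{lemma}\label{lem:weak}
For a martingale $W_0,\dots,W_m$ and $t>0$,
\[
\Pr\Big[\max_k|W_k|>t\Big]+\E\sum_{k=1}^m\ind(|W_{k-1}|\le t)\,\psi\Big(\frac{W_k-W_{k-1}}t\Big)\le\frac{C\,\E|W_m|}t .
\]
\end{lemma}
\begin{proof}
Rescale so that $t=1$. Doob's inequality bounds the first term. The function $\varphi(w)=\sqrt{1+w^2}-1$ is convex, lies in $[0,|w|]$, and has $\varphi''\ge c$ on $[-2,2]$. For $|w|\le1$ this gives $\varphi(w+u)-\varphi(w)-\varphi'(w)u\ge c\psi(u)$: by Taylor's theorem if $|u|\le1$, and then by convexity for all $u$. For other $w$ the left side is nonnegative. Summing along the martingale bounds the second term by $C\,\E\varphi(W_m)$.
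\end{proof}

\begin{lemma}[Activity is rare]\label{lem:rare}
For every $\kappa\in(0,1]$, $\E_\pi\min(1,B_\kappa)\le Cd/\kappa$.
\end{lemma}
\begin{proof}
By~\eqref{eq:scales} we may assume $\kappa\le\frac12$. Draw $x\sim\frac{\pi+\mu}2$, and let $W_k=\frac{\pi(v)-\mu(v)}{\pi(v)+\mu(v)}$ for $v=x_{1:k}$. This is a martingale with $\E|W_n|=d$. At a prefix with value $W$, the next token has law $\nu_v(1+W\delta)$ and the increment is $\delta(1-W^2)/(1+W\delta)$. When $|W|\le\kappa$, this law is at least $\nu_v/2$ and the increment has magnitude at least $|\delta|/2$. The conditional expectation of $b_\kappa$ is then at most $12$ times that of $\psi(\text{increment}/\kappa)$. Lemma~\ref{lem:weak} gives the claim under $\frac{\pi+\mu}2$, and $\pi\le2\cdot\frac{\pi+\mu}2$.
\end{proof}

The next lemma handles strings on which the two models differ strongly.

\begin{lemma}[Saturation]\label{lem:sat}
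Let $\gamma\le\frac1{10}$ and $\Lambda=\log(1/\gamma)$. Define the sets of strings
\[
\mathcal S=\{B_1\ge12\Lambda\text{ or }\max_e|\delta(e)|\ge1-\gamma^4/2\},\quad
\mathcal T=\{B_1\le48\Lambda\text{ and }\max_e|\delta(e)|\le1-\gamma^4/4\}.
\]
Then \textup{(a)} $\E_\pi[1-F(Z);\mathcal S]\le2\gamma d$, and \textup{(b)} $\E_\pi[|Z|;\mathcal T]\le C\Lambda^4d$.
\end{lemma}
\begin{proof}
(a) For $x$ with $\pi(x)\mu(x)>0$, let $\Xi(x)=e^{B_1(x)/12}\prod_{e\in x}(1-\delta(e)^2)^{-1/4}\ge1$. We have $\sqrt{p_vq_v}=\nu_v\sqrt{1-\delta^2}$ and $b_1=\delta^2+w_1$. At each prefix,
\[
\sum_a\nu_v(1-\delta^2)^{1/4}e^{b_1/12}\le e^{w_1/12}\sum_a\nu_ve^{-\delta^2/6}\le e^{w_1/12}(1-w_1/12)\le1 .
\]
Hence $\sum_x\sqrt{\pi\mu}\,\Xi\le1$. Since $\sum_x\sqrt{\pi\mu}\ge1-d$, we get $\sum_x\sqrt{\pi\mu}\,(\Xi-1)\le d$. Finally, $\Xi\ge1/\gamma$ on $\mathcal S$, and $\pi\cdot(1-F(Z))=\min(\pi,\mu)\le\sqrt{\pi\mu}$.

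(b) Let $\widetilde\ell(t)=\ell([t]_{1-\gamma^4/4})$. Then $|\widetilde\ell(t)|\le C\Lambda|t|$ and $|(1+t)\widetilde\ell(t)-2t|\le C\Lambda t^2$. So under $p_v$, the variable $\widetilde\ell(\delta)$ has second moment at most $C\Lambda^2w_1(v)$ and mean of magnitude at most $C\Lambda w_1(v)$.

Keep the steps at which the running sum of $w_1$, including the current prefix, is at most $48\Lambda$. This is a predictable rule. Let $\widetilde Z$ and $X$ be the sums of $\widetilde\ell(\delta)$ and of $w_1$ over these steps. Then $X\le48\Lambda\min(1,B_1)$. Splitting $\widetilde Z$ into a martingale and a drift, Lemma~\ref{lem:rare} gives
\[
\E_\pi\widetilde Z^2\le C\Lambda^2\,\E_\pi(X+X^2)\le C\Lambda^4d .
\]
On $\mathcal T$ we have $Z=\widetilde Z$, so $|Z|\le\min(1,|Z|)+\widetilde Z^2$. Also $\min(1,|Z|)\le2|1-\mu/\pi|$, whose expectation under $\pi$ is at most $4d$.
\end{proof}

\section{Estimation via Tilt Queries}\label{sec:tilt}

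This section solves an abstract problem about a short process whose increments are hidden but can be tilted. In Section~\ref{sec:tv}, each step of the process will be a block of tokens, and its depth will be polylogarithmic.

\begin{definition}[Tiltable process]
A \emph{tiltable process} of depth $m\ge16$ is a random root-to-leaf path $y_0,\dots,y_m$ in a finite tree, with transition probabilities $P_v(y)$. Every non-root node has a hidden increment $D(y)\in[-1,1]$, and $H=\sum_{k=1}^mD(y_k)$. Every leaf displays a label $U\in\{-m,\dots,m\}\cup\{\bot\}$. There are two kinds of query at a node $v$.
\begin{itemize}
\item A \emph{sample query} returns a child $y\sim P_v$.
\item A \emph{tilt query} with parameter $\theta\in[-1,1]$ returns each child $y$ with probability $c_0P_v(y)e^{\theta D(y)}$, and otherwise returns nothing. Here $c_0\in(0,1/e]$ is a universal constant.
\end{itemize}
\end{definition}

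\begin{theorem}\label{thm:core}
Let $f$ be $1$-Lipschitz with $f(0)=0$, and let $\gamma\in(0,\frac12]$. With at most $\poly(m)\exp(O(\gamma^{-2}\log^2\frac1\gamma))$ queries one can compute $Y$ such that
\[
\E\,\Big|Y-\E[f(H+U);U\ne\bot]\Big|\le C\Big(\gamma\,\E[|H+U|;U\ne\bot]+\Pr[U\ne\bot]+\frac1m\Big).
\]
\end{theorem}

The error is governed by the \emph{final} value $|H+U|$, however far the partial sums wander on the way.

\subsection{Conditioning the process}

A function $g$ on nodes is \emph{evaluable} if $|g|\le\poly(m)$ and, for every node and every $\xi\in(0,1)$, we can estimate its value within $\xi$, with probability $1-\xi$, using $\poly(m/\xi)$ queries. Products, Lipschitz functions, and sums along the path of evaluable functions are evaluable.

An event $A$ is \emph{admissible} if it is the acceptance event of a randomized test that is applied to the leaf, makes $\poly(m)$ queries, and accepts every leaf with probability at least $1/\poly(m)$. We write $\Pr_A$ and $\E_A$ for conditioning on $A$. These constructions will be nested only a bounded number of times, so all polynomials have universally bounded degree.

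\begin{lemma}\label{lem:closure}
Let $A$ be admissible, $g$ evaluable and $|\theta|\le1$. Write $y$ for the node after $v$. The following functions of $v$ are evaluable:
\[
\E_A[g(y)e^{\theta D(y)}\mid v],\qquad\E_A[g(y)D(y)\mid v],\qquad\E_A[g(y)D(y)^2\mid v],\qquad\E_A[g(y_m)\mid v].
\]
\end{lemma}
\begin{proof}
The function $\alpha(v)=\Pr[A\mid v]\ge1/\poly(m)$ is evaluable by completing paths and testing them. Under $\Pr_A$ the transitions are $P_v(y)\alpha(y)/\alpha(v)$.

Make a tilt query at $v$. If it returns $y$, complete the path from $y$ and apply the test. Record $g(y)$ if the test accepts, and record $0$ in all other cases. The record has mean $c_0\alpha(v)\E_A[g(y)e^{\theta D(y)}\mid v]$. Averaging, with accurate estimates in place of $g$, evaluates the first function. The next two follow because $(e^{tD}-1)/t$ and $(e^{tD}+e^{-tD}-2)/t^2$ are within $t$ of $D$ and $D^2$ for $0<t\le1$. For the last, average $g$ over accepted completions of $v$.
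\end{proof}

We measure the spread of $H$ on $A$ in two ways:
\[
\lambda_A=1+\min_u\E_A|H-u|,\qquad\varsigma_A=1+\sqrt{\Var_A[H]}\ \ge\ \lambda_A .
\]

\begin{lemma}[Decomposition]\label{lem:decomp}
For every admissible $A$ there are functions $G,N,V$ of the leaf, with $H=G+N$, such that the following hold.
\begin{enumerate}
\item[(a)] Under $\Pr_A$, $N$ is the final value of a mean-zero martingale with predictable quadratic variation $V$. The functions $G$ and $V$ are evaluable, with $|G|\le3m$ and $V\le4m$.
\item[(b)] $\E_A\sqrt V\le C\lambda_A\log(e+\varsigma_A/\lambda_A)$.
\item[(c)] For $|\theta|\le\frac14$ there is an evaluable function $\Psi_\theta$ with $0\le\Psi_\theta\le\theta^2V$ such that $Q_\theta=e^{\theta N-\Psi_\theta}\,\Pr_A$ is a probability distribution on leaves. It can be sampled within TV distance $\xi$ using $\poly(m/\xi)$ queries.
\end{enumerate}
\end{lemma}
\begin{proof}
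(a) For $v$ at depth $k$, let $R(v)=\E_A[\sum_{j>k}D(y_j)\mid v]$. Replacing $D(y_j)$ by $\E_A[D(y_j)\mid y_{j-1}]$ does not change $R$, so $R$ is evaluable by Lemma~\ref{lem:closure}. The martingale $W_k=\E_A[H\mid y_k]$ has increments $D(y_k)+R(y_k)-R(y_{k-1})$. Define
\[
I_k=[R(y_k)-R(y_{k-1})]_1,\qquad D'_k=D(y_k)+I_k,\qquad N_k=D'_k-\E_A[D'_k\mid y_{k-1}].
\]
Clipping is $1$-Lipschitz and fixes $-D(y_k)$. Therefore
\begin{equation}\label{eq:contract}
|D'_k|\le\min\{2,\ |W_k-W_{k-1}|\}.
\end{equation}
Set $N=\sum_kN_k$, $V=\sum_k\E_A[N_k^2\mid y_{k-1}]$ and $G=\sum_k(\E_A[D'_k\mid y_{k-1}]-I_k)$. Then $H=G+N$, and $G$ and $V$ are evaluable by Lemma~\ref{lem:closure}.

(b) For $t\ge2$, \eqref{eq:contract} gives $(D'_k/t)^2\le\psi((W_k-W_{k-1})/t)$. Apply Lemma~\ref{lem:weak} to $W_k-u$, where $u$ attains the minimum in $\lambda_A$. Together with Markov's inequality it yields $\Pr_A[V>t^2]\le C\lambda_A/t$. By~\eqref{eq:contract} we also have $\E_AV\le\varsigma_A^2$, so $\Pr_A[V>t^2]\le\varsigma_A^2/t^2$. Integrate over $t$, using the trivial bound up to $2\lambda_A$, the first bound up to $2\varsigma_A^2/\lambda_A$, and the second beyond that.

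(c) Let $\Psi_\theta=\sum_k\log\E_A[e^{\theta N_k}\mid y_{k-1}]$, which is evaluable by Lemma~\ref{lem:closure}. Its bounds follow from $|N_k|\le4$ and $1+t\le e^t\le1+t+t^2$ on $[-1,1]$. The measure $Q_\theta$ is the law of the path whose transitions are proportional to $P_v(y)e^{\theta D(y)}\alpha(y)e^{\theta I_k}$.

To sample a transition, make a tilt query, test a completion of the returned child, and, if the test accepts, keep the child with probability $e^{\theta I_k-1}$. Repeat until a child is kept. A trial succeeds with probability at least $1/\poly(m)$. Estimating $I_k$ to accuracy $\xi/\poly(m)$ and limiting the number of trials to $\poly(m/\xi)$ changes the law of the path by at most $\xi$.
\end{proof}

\subsection{Estimator construction}

We use two classical facts~\cite{DL93}. By Jackson's theorem, an $M$-Lipschitz function on $[1/e,e]$ is uniformly within $CM/T$ of a polynomial of degree $T$. By the Chebyshev expansion, a polynomial of degree $T\ge1$ that is bounded by $M$ on this interval has coefficients of total magnitude at most $Me^{CT}$.

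\begin{lemma}\label{lem:expsum}
Let $A$ be admissible, let $f$ be $1$-Lipschitz with $|f(0)|\le m$, and let $T\ge\log m$ be an integer. With $e^{O(T)}$ queries one can estimate $\E_Af(H)$ with expected absolute error at most $C(1+\E_A\sqrt{V/T})$.
\end{lemma}
\begin{proof}
For $|u|\le3m$ and $r\ge1$, apply the two facts to $z\mapsto f(u+r\log z)$. We obtain an exponential sum $S_{u,r}(t)=\sum_{i=0}^Ta_{u,r,i}\,e^{it/r}$, where $i$ is a real integer index, such that
\[
|S_{u,r}(t)-f(u+t)|\le Cr/T\quad\text{for }|t|\le r,\qquad\sum_i|a_{u,r,i}|\le re^{C_1T}.
\]
Here we used $m\le e^T$. After enlarging the universal constant $C_1$, for $|t|>r$ we have
\begin{equation}\label{eq:tail}
|S_{u,r}(t)-f(u+t)|\le2re^{C_1T+T|t|/r}\le2re^{-3T}e^{\theta_r|t|},\qquad\theta_r:=(C_1+4)T/r .
\end{equation}

Given a leaf, estimate $G$ and $V$ within $1$. From the estimates choose an integer $u\in[-3m,3m]$ and a power of two $r$ with
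\[
|u-G|\le2,\qquad4(C_1+4)\big(T+\sqrt{TV}\big)\le r\le C\big(T+\sqrt{TV}\big).
\]
For the analysis, replace a failed estimate by the true value. Then $(u,r)$ is a randomized function of the leaf that always obeys these bounds.

Now $\theta_r\le\frac14$ and $\theta_r^2V\le T$. So Lemma~\ref{lem:decomp}(c) gives $\E_A[e^{\theta_r|N|};r=r_0]\le2e^T$ for each value $r_0$. By~\eqref{eq:tail}, the event $|N|>r$ contributes at most $\sum_{r_0}4r_0e^{-2T}\le C$ to the expected approximation error. Hence
\[
|\E_AS_{u,r}(N)-\E_Af(H)|\le C+C\,\E_A[r]/T\le C\big(1+\E_A\sqrt{V/T}\big).
\]
A change of measure removes the hidden variable $N$:
\[
\E_AS_{u,r}(N)=\sum_{r_0}\sum_{i=0}^T\E_{Q_{i/r_0}}\big[a_{u,r_0,i}\exp(\Psi_{i/r_0});\ r=r_0\big].
\]
On the event $r=r_0$ we have $0\le\Psi_{i/r_0}\le T$, so each integrand is bounded by $e^{O(T)}$. There are $O(T^2)$ terms. Estimate each by Monte Carlo, clipping estimates of $\Psi$ to $[0,T]$. Take all evaluation errors, sampling errors and failure probabilities to be $e^{-CT}$. This estimates the sum with expected error at most $1$, using $e^{O(T)}$ queries.
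\end{proof}

\subsection{Variance reduction through refinement}

Since $\varsigma_A\le m+1$, Lemmas~\ref{lem:decomp} and~\ref{lem:expsum} already give relative error $\gamma$ with $T\approx\gamma^{-2}\log^2m$. This is too expensive. We now condition on the measured values of $G$ and $V$, and decompose again.

\begin{lemma}[Refinement]\label{lem:refine}
Every admissible event $A$ can be partitioned into $\poly(m)$ admissible events $A'$ such that
\[
\sum_{A'}\Pr_A[A']\,\lambda_{A'}\le\lambda_A,\qquad\sum_{A'}\Pr_A[A']\,\varsigma_{A'}\le C\lambda_A\log(e+\varsigma_A/\lambda_A).
\]
\end{lemma}
\begin{proof}
Take the decomposition for $A$. Given a leaf, compute $\widehat G\in[-3m,3m]$ and $\widehat V\in[0,4m]$, each within $1$ of the truth except with probability $m^{-2}$. Let $u$ be the integer nearest to $\widehat G$, and let $r$ be the least power of two with $r^2\ge\widehat V+1$. With probability $m^{-2}$, replace $(u,r)$ by a uniformly random pair from its range. Partition $A$ by the value of $(u,r)$. The random replacement makes every part admissible. The first inequality holds for any partition.

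Let $\mathcal G$ be the event that both estimates are accurate and no replacement occurs. On $\mathcal G$ we have $|H-u|\le|N|+2$ and $V\le r^2\le4(V+2)$. In any case $|H-u|\le4m$. Using $\sqrt x\le r+x/r$, the part $A'$ with value $(u,r)$ satisfies
\[
\varsigma_{A'}\le1+\sqrt{\E_{A'}(H-u)^2}\le3+r+\frac{\E_{A'}[N^2;V\le r^2]}r+4m\sqrt{\Pr_{A'}[\mathcal G^c]}.
\]
Average over the parts. The last term averages to at most $C$ by Jensen's inequality, and $\E_A[r]\le C+2\E_A\sqrt V$. Stopping the martingale just before its predictable variation exceeds $r^2$ shows that $\E_A[N^2;V\le r^2]\le\E_A\min(V,r^2)$ for each fixed $r$. So the remaining term averages to at most
\[
\sum_{r=1,2,4,\dots}\frac{\E_A\min(V,r^2)}r\le4\,\E_A\sqrt V .
\]
Lemma~\ref{lem:decomp}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
With probability $m^{-3}$, replace the label by a uniformly random label. This changes each quantity in the theorem by $O(m^{-2})$, and it makes each event $A=\{U=u\}$ admissible. For $u\ne\bot$ we have $\lambda_A\le1+\E_A|H+u|$ and $\varsigma_A\le m+1$.

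Refine each such $A$ by Lemma~\ref{lem:refine}, and let $V_{A'}$ be the variation in the decomposition for the part $A'$. The function $(\lambda,\varsigma)\mapsto\lambda\log(e+\varsigma/\lambda)$ is concave and increasing in both arguments. Hence Lemma~\ref{lem:decomp}(b) and Jensen's inequality give
\[
\sum_{A'}\Pr_A[A']\,\E_{A'}\sqrt{V_{A'}}\le C\lambda_A\log(e+C\log m)\le C\lambda_A\log\log m .
\]
On each part, estimate $\E_{A'}f(H+u)$ by Lemma~\ref{lem:expsum} with $T=\lceil\log m+\gamma^{-2}(\log\log m)^2\rceil$, and clip the result to $[-2m,2m]$. Averaged over the parts of $A$, the expected error is at most $C(1+\gamma\lambda_A)$. Estimate each $\Pr[A']$ to a small enough inverse-polynomial accuracy by sampling, and output the weighted sum over all parts of all $A$. This has the stated error.

Finally, $T=O(\log m+\gamma^{-2}\log^2\frac1\gamma)$, as one sees by separating the cases $\log m\le\gamma^{-4}$ and $\log m>\gamma^{-4}$.
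\end{proof}

\section{TV Estimation via Noisy Prefix Distribution Queries}\label{sec:tv}

Section~\ref{ssec:sums} shows how to measure second-order sums along a string. Section~\ref{ssec:windows} uses these measurements to simulate tilt queries. Section~\ref{ssec:final} assembles the estimator, and Section~\ref{ssec:lower} proves the lower bounds.

For the upper bound, assume $\gamma\le\frac1{10}$ and set
\[
\Lambda=\log(1/\gamma),\qquad L=\big\lceil C_*\big(\log(n/\eps)+\gamma^{-3}\big)\big\rceil,
\]
where $C_*$ is a large constant chosen last. We write $\Gamma$ for any quantity bounded by $L^{O(1)}\exp(\gamma^{-2}\Lambda^{O(1)})$. A quantity is \emph{negligible} if it is at most $\Gamma\poly(n/\eps)e^{-L}$. None of the exponents depends on $C_*$, so negligible quantities are at most $\gamma\eps/1000$.

The procedures of Section~\ref{ssec:sums} fail with negligible probability, and they are called $\Gamma\poly(n/\eps)$ times in expectation. In the analysis we therefore replace each inaccurate estimate, at the moment it is produced, by the true value. This changes the law of the whole execution negligibly.

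\subsection{Second-order sums along a path}\label{ssec:sums}

\begin{lemma}[Local estimates]\label{lem:local}
Let $\eta\in(0,1]$. The following estimates can be computed with negligible failure probability.
\begin{enumerate}
\item[(a)] At a prefix $v$: distributions $\widehat p,\widehat q$ with $\|\sqrt{\widehat p}-\sqrt{p_v}\|_2\le\eta$ and $\|\sqrt{\widehat q}-\sqrt{q_v}\|_2\le\eta$, using $O(L(1+\sigma^2/\eta^2))$ queries.
\item[(b)] At an edge $e=(v,a)$: an estimate $\widehat\delta\in[-1,1]$ within $\eta$ of $\delta(e)$ and with negligible bias, using $O(L(\sigma_e^2/\eta^2+K_e/\eta))$ queries in expectation.
\end{enumerate}
Here $K_e\ge1$, and for $a\sim p_v$ we have $\E\sigma_e^2\le8\sigma^2$ and $\E K_e\le8K_*$.
\end{lemma}
\begin{proof}
(a) The average $\bar p$ of $M$ answers has $\E\|\sqrt{\bar p}-\sqrt{p_v}\|_2^2\le\E\chi^2(\bar p\|p_v)\le\sigma^2/M$. So for some $M=O(1+\sigma^2/\eta^2)$ it is within $\eta/3$ of $p_v$ in this metric with probability $\frac34$. Form $O(L)$ such averages, and return one that is within $2\eta/3$ of more than half of them. Do the same for $q_v$.

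(b) A \emph{probe} queries both oracles at $v$ and records the reported probabilities $X,Y\in[0,1]$ of the token $a$. Let $\nu=\E[X+Y]/2$ and $\omega=\Var X+\Var Y$, and put $\sigma_e^2=\omega/\nu^2$ and $K_e=1/\nu$. Since $p_v,q_v\le2\nu_v$, we get $\E\sigma_e^2\le8\sigma^2$ and $\E K_e\le2K$. To obtain a \emph{biased probe}, draw probes and keep each with probability $(X+Y)/2$ until one is kept.

We first choose a batch size. Let $\widehat I$ be the average waiting time for $CL$ biased probes. Then $\E\widehat I=1/\nu$ and $\E\widehat I^2\le2/\nu^2$. Let $\widehat\omega$ be the average of $\frac12((X-X')^2+(Y-Y')^2)$ over $\lceil CL\widehat I/\eta\rceil$ pairs of ordinary probes, so that $\E[\widehat\omega\mid\widehat I]=\omega$. By Chernoff bounds, except with negligible probability, $\widehat I\ge1/(2\nu)$, and also $\widehat\omega\ge\omega/2$ if $\omega\ge\nu\eta$. Thus
\[
M=\big\lceil CL(\widehat\omega\widehat I^2/\eta^2+\widehat I/\eta)\big\rceil
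\]
has mean $O(L(\sigma_e^2/\eta^2+K_e/\eta))$, and on this event it is at least a large constant times $L(\sigma_e^2/\eta^2+K_e/\eta)$.

Now take one fresh biased probe and $M-1$ fresh ordinary probes, and return
\[
\widehat\delta=\frac{\sum_i(X_i-Y_i)}{\sum_i(X_i+Y_i)} .
\]
After a random permutation, the batch has density $\sum_i(X_i+Y_i)/(2M\nu)$ with respect to $M$ ordinary probes. Hence $\E\widehat\delta=\delta(e)$ exactly. By Bernstein's inequality, the batch averages of $X$ and $Y$ are within $\nu\eta/4$ of $\E X$ and $\E Y$, except with negligible probability. This gives $|\widehat\delta-\delta(e)|\le\eta$.

If $\rho<K$, begin by averaging $C\rho L$ probes. Since $(X+Y)/2\le\rho\nu$, a Chernoff bound gives an estimate $\widehat\nu\in[\nu/2,2\nu]$, except with negligible probability. Run the procedure above on $X/(4\rho\widehat\nu)$ and $Y/(4\rho\widehat\nu)$. These lie in $[0,1]$, have the same $\delta(e)$ and $\sigma_e^2$, and have $K_e\le8\rho$.
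\end{proof}

Fix a scale $\kappa$, and define the \emph{price} of an edge as $c_\kappa(e)=(\sigma^2+\sigma_e^2)/\kappa^2+K_e/\kappa$. For $t\in(0,1]$, both local estimates at accuracy $\kappa\sqrt t$ cost $O(Lc_\kappa(e)/t)$ expected queries. Moreover,
\begin{equation}\label{eq:price}
\E_{a\sim p_v}\,c_\kappa(v,a)\le C(\sigma^2/\kappa^2+K_*/\kappa).
\end{equation}

Call a function $g$ on edges \emph{light} if $|g|\le Cb_\kappa$ and, for every $t\in(0,1]$, local estimates at accuracy $\kappa\sqrt t$ determine $g(e)$ within $C(\sqrt{t\,b_\kappa(e)}+t)$. Call a Lipschitz function $\phi$ on $[-1,1]$ \emph{flat} if $\phi(0)=0$ and $|\phi'(x)|\le C\kappa^{-1}\min(1,|x|/\kappa)$ almost everywhere. A flat function satisfies $|\phi(x)|\le C\psi(x/\kappa)$.

\begin{lemma}\label{lem:plugin}
Let $\phi$ be flat, let $e=(v,a)$, and let $\Phi(v)=\sum_{a'}\nu_v(a')\phi(\delta(v,a'))$. Local estimates at accuracy $\kappa\sqrt t$ determine both $\phi(\delta(e))$ and $\Phi(v)$ within $C(\sqrt{t\,b_\kappa(e)}+t)$. In particular, $b_\kappa$ is light.
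\end{lemma}
\begin{proof}
We have $|\phi(\widehat\delta)-\phi(\delta)|\le C\sqrt t\min(1,|\delta|/\kappa+\sqrt t)$ and $\min(1,|\delta|/\kappa)^2\le b_\kappa(e)$. This proves the first claim.

For the second, represent $(p_v,q_v)$ by the unit vector $z$ with blocks $z_a=(\sqrt{p_v(a)/2},\sqrt{q_v(a)/2})$. If $z_a$ has polar angle $\beta_a$, then $\nu_v(a)=|z_a|^2$ and $\delta(v,a)=\cos2\beta_a$. So $\Phi=\sum_a|z_a|^2\phi(\cos2\beta_a)$, and this formula extends $\Phi$, and likewise $w_\kappa$, to the nonnegative part of the unit ball. Differentiating in polar coordinates gives, almost everywhere,
\[
\|\nabla\Phi\|^2\le4\sum_a|z_a|^2(\phi^2+\phi'^2)\le C\kappa^{-2}\sum_a|z_a|^2\min(1,\delta^2/\kappa^2)\le C\kappa^{-2}\min(1,w_\kappa(z)).
\]
The special case $\phi(x)=\psi(x/\kappa)$ shows that $\sqrt{w_\kappa}$ is $(C/\kappa)$-Lipschitz. The estimated vector $\widehat z$ is within $\kappa\sqrt t$ of $z$. Integrating along the segment between them gives
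\[
|\Phi(\widehat z)-\Phi(z)|\le C\sqrt t\min\big(1,\sqrt{w_\kappa(v)}+C\sqrt t\big).
\]
This suffices because $\min(1,w_\kappa(v))\le b_\kappa(e)$.
\end{proof}

The next lemma is where the factor $n$ is saved. Each edge is examined at a random precision, which is rarely high.

\begin{lemma}[Running sums]\label{lem:sums}
Let $g$ be light and $\xi\in(0,\frac13]$. Suppose a fixed path of at most $n$ edges is presented one edge at a time. After each edge we can report the sum of $g$ so far within $\xi(1+B)$, where $B$ is the activity so far at scale $\kappa$. The failure probability is negligible, and the expected number of queries spent on edge $e$ is $\poly(L/\xi)\,c_\kappa(e)$.
\end{lemma}
\begin{proof}
Writing $g=(g+Cb_\kappa)-Cb_\kappa$, we may assume $b_\kappa\le g\le Cb_\kappa$. Let $r=\xi^2/L$. For each edge draw $u$ uniformly from $[0,r]$, and declare failure if $u<re^{-L}$. Otherwise take $t=c\xi^2u$ to get an estimate with $|\widehat g-g|\le\xi(g+u)$. The cost bound follows from $\E[1/u;u\ge re^{-L}]=L/r$.

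Define $\chi_u(x)=\max(x,r)\ind(x\ge u)$, and add $\chi_u(\widehat g)$ to the running total. If $\widehat g\ge u$, then $\widehat g\le\frac{1+\xi}{1-\xi}g\le(1+3\xi)g$. If $(1-3\xi)g\ge u$, then $\widehat g\ge(1-3\xi)g$. As $\chi_u$ is nondecreasing,
\[
\chi_u((1-3\xi)g)\le\chi_u(\widehat g)\le\chi_u((1+3\xi)g).
\]
For fixed $x\ge0$, the variable $\chi_u(x)$ has mean $x$, has variance at most $rx$, and is within $r$ of its mean. By Bernstein's inequality, except with negligible probability, all partial sums of the two outer expressions are within $C(\sqrt{rLB}+rL)\le C\xi(1+B)$ of their means. These means are within $C\xi B$ of the true sum. Rescale $\xi$ by a constant.
\end{proof}

\subsection{Simulating tilt queries}\label{ssec:windows}

Fix $\kappa\in[\eps/L^4,\frac14]$. We cut a string into \emph{windows} as it is generated. From the start of the current window, track the activity at scale $\kappa$ by Lemma~\ref{lem:sums} with $\xi=\frac14$, using fresh queries. \emph{Close} the window as soon as the estimate reaches $1$. The last window may reach the end of the string without closing.

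A closed window has activity at least $\frac12$. The edges of a window other than its closing edge have total activity at most $2$, so they satisfy $|\delta|\le2\kappa$ by~\eqref{eq:scales}. Every window has activity at most $5$.

Let $P_v$ be the law of the window that starts at $v$ when tokens are drawn from $\pi$. Closing is a randomized stopping rule, so $P_v(y)=\pi(y\mid v)\operatorname{cut}_v(y)$. The factor $\operatorname{cut}_v(y)$ is the probability that the rule, when fed these tokens, produces exactly the window $y$. It does not depend on how the tokens were generated. Define
\[
h(x)=[x]_{2\kappa},\qquad\Delta(y)=\sum_{e\in y}\ell(h(\delta(e))),\qquad\tau=32\kappa L,\qquad D(y)=[\Delta(y)/\tau]_1 .
\]

\begin{lemma}\label{lem:tilt}
There is a universal constant $c_0\in(0,1/e]$ such that the following hold.
\begin{enumerate}
\item[(a)] Under $P_v$, the event $|\Delta|>\tau$ has negligible probability. Also, $\E_\pi[F(Z);B_\kappa\le2]\le C\kappa$.
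\item[(b)] For $|\theta|\le1$ and $\xi\in(0,\frac13]$, the experiment that returns each window $y$ with probability $c_0P_v(y)e^{\theta D(y)}$ can be simulated within TV distance $C\xi$ plus a negligible term. The simulation makes $O(n)$ expected draws from next-token distributions of $\pi$, and spends $\poly(L/\xi)\,c_\kappa(e)$ expected queries on each edge $e$ drawn.
\end{enumerate}
\end{lemma}
\begin{proof}
For $|\vartheta|\le1/(16\kappa)$ we have $|2\vartheta h|\le\frac14$. Define the steered next-token distribution
\[
k_v(a)=p_v(a)\,\frac{1+2\vartheta h(\delta(v,a))}{1+2\vartheta\bar h_v},\qquad\bar h_v=\sum_ap_v(a)h(\delta(v,a)).
\]
Every edge $e=(v,a)$ satisfies the exact identity
\begin{equation}\label{eq:steer}
p_v(a)\,e^{\vartheta\ell(h(\delta(e)))}=k_v(a)\,e^{g(e)},\qquad g(e)=\phi_1(\delta(e))+\log(1+2\vartheta\bar h_v),
\end{equation}
where $\phi_1(x)=\vartheta\ell(h(x))-\log(1+2\vartheta h(x))$.

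\emph{The weight $g$ is light.} For $|x|<2\kappa$ we have $\phi_1'(x)=\frac{2\vartheta}{1-x^2}-\frac{2\vartheta}{1+2\vartheta x}=O(|x|/\kappa^2)$, and $\phi_1'=0$ for $|x|>2\kappa$. So $\phi_1$ is flat. Since $\sum_a\nu_v\delta=0$, we can write
\[
\bar h_v/\kappa=\sum_a\nu_v(a)\phi_2(\delta(v,a)),\qquad\phi_2(x)=\frac{(1+x)h(x)-x}\kappa .
\]
The function $\phi_2$ equals $x^2/\kappa$ on $[-2\kappa,2\kappa]$ and is $(2/\kappa)$-Lipschitz, so it is flat too. The second term of $g$ is a $C$-Lipschitz function of $\bar h_v/\kappa\in[-2,2]$ that vanishes at $0$. Both terms are bounded by a constant, so $|g|\le Cb_\kappa$. By Lemma~\ref{lem:plugin}, $g$ is light. In particular, there is a universal $C_0\ge1$ such that $|\sum g|\le C_0$ on every path of activity at most $5$. Put $c_0=e^{-C_0}$.

(a) Multiplying~\eqref{eq:steer} along a window gives
\begin{equation}\label{eq:window}
P_v(y)e^{\vartheta\Delta(y)}=k(y\mid v)\operatorname{cut}_v(y)\exp\Big(\sum_{e\in y}g(e)\Big).
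\end{equation}
Here $k(y\mid v)\operatorname{cut}_v(y)$ is the law of a steered window. Thus $\E e^{\pm\Delta/(16\kappa)}\le e^{C_0}$ under $P_v$, and so
\begin{equation}\label{eq:overflow}
\E\big[e^{|\Delta|/\tau};|\Delta|>\tau\big]\le e^{-L}\,\E e^{|\Delta|/(16\kappa)}\le2e^{C_0-L}.
\end{equation}
Similarly, multiplying~\eqref{eq:steer} along whole strings with $B_\kappa\le2$ gives $\E_\pi[e^{Z/(16\kappa)};B_\kappa\le2]\le e^{C_0}$. The second claim follows from $F(z)\le z_+\le16\kappa e^{z/(16\kappa)}$.

(b) Take $\vartheta=\theta/\tau$. To generate a token at a prefix $v$, draw $a\sim p_v$, compute $\widehat\delta$ at accuracy $\xi\kappa$, and accept with probability $\frac12(1+2\vartheta h(\widehat\delta))\ge\frac38$. Repeat until a token is accepted. The resulting law $k'_v$ is $k_v$ with $h(\delta)$ replaced by $\E h(\widehat\delta)$.

If $|\delta|\le\kappa$, then $\widehat\delta$ is not clipped, and $\E h(\widehat\delta)-h(\delta)$ is negligible by Lemma~\ref{lem:local}(b). Otherwise this difference is at most $\xi\kappa$ in magnitude. We have $\ind(|\delta(e)|>\kappa)\le b_\kappa(e)$ and $\Pr_{p_v}[|\delta|>\kappa]\le\min(1,2w_\kappa(v))\le2b_\kappa(e)$. Therefore $|\log(k'_v(a)/k_v(a))|$ is at most $C\xi b_\kappa(e)$ plus a negligible term. Over a window these errors total at most $C\xi$ plus a negligible term.

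Generate a window in this way. Estimate $\sum g$ on it within $6\xi$ by Lemma~\ref{lem:sums}, and return the window with probability $\min(1,c_0e^{\text{estimate}})$. By~\eqref{eq:window}, the output law is within $C\xi$ plus a negligible term of $c_0P_v(y)e^{\theta\Delta(y)/\tau}$. By~\eqref{eq:overflow}, replacing $\Delta/\tau$ with $D$ has a negligible effect.
\end{proof}

\subsection{Combining the scales}\label{ssec:final}

Let $s_j=2^{-j}$ and $J=\lceil\log_2\frac1{\gamma\eps}\rceil\le L$. We apply the following tests to a string, in order and with fresh queries. Activities are estimated by Lemma~\ref{lem:sums} with $\xi=\frac14$.
\begin{itemize}
\item Test $0$ estimates $B_1$, and also estimates each $\delta(e)$ within $\gamma^4/8$. It fires if $\widehat B_1\ge24\Lambda$ or some $|\widehat\delta|\ge1-3\gamma^4/8$.
\item For $1\le j\le J$, test $j$ fires if $\widehat B_{s_j}\ge1$.
\end{itemize}
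Let $\mathcal C_j$ be the event that test $j$ is the first to fire, and $\mathcal C_\infty$ the event that none fires. Deciding $\mathcal C_j$ needs only tests $0,\dots,j$.

In the notation of Lemma~\ref{lem:sat}, the string lies in $\mathcal S$ on $\mathcal C_0$ and in $\mathcal T$ otherwise. For $1\le j\le J$, test $j-1$ does not fire on $\mathcal C_j$. So~\eqref{eq:scales} shows that on $\mathcal C_j$,
\begin{equation}\label{eq:class}
\tfrac12\le B_{s_j}\le C\Lambda,\qquad\max_e|\delta(e)|\le\min(4s_j,\,1-\gamma^4/4).
\end{equation}
Lemma~\ref{lem:rare} gives $\Pr[\mathcal C_j]\le Cd/s_j$ under $\pi$ for $0\le j\le J$.

\paragraph{The process for class $j$.}
For $1\le j\le J$, use windows at scale $\kappa=\kappa_j=s_j/L^3\ge\eps/L^4$, with $\tau=32\kappa L$, and set $m=L^{10}$. Given a first window $y_0$, we define a tiltable process rooted at $y_0$.

Each of the steps $1,\dots,m-1$ appends the next window $y$, with increment $D(y)$. Once the string is complete, further windows are empty. Step $m$ has increment $0$. It completes the string from $\pi$ if necessary and decides $\mathcal C_j$. If $\mathcal C_j$ fails, the label is $\bot$. Otherwise the label is an integer $U$ with
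\[
\Big|\tau U-\sum_{\text{closing edges }e}\big(\ell(\delta(e))-\ell(h(\delta(e)))\big)\Big|\le\tau ,
\]
where the sum includes the closing edge of $y_0$.

On $\mathcal C_j$, by~\eqref{eq:scales} and~\eqref{eq:class}, there are at most $2B_\kappa+1\le L^7$ nonempty windows. So the windows cover the string. Each edge has $|\ell(\delta)|\le C\Lambda s_j$, whence $|U|\le m$. The function $\ell$ is $(C/\gamma^4)$-Lipschitz on the relevant range, so $U$ can be computed from local estimates at accuracy $\kappa/\poly(L)$. Tilt queries are simulated by Lemma~\ref{lem:tilt}. At a step with increment $0$, a tilt query is a sample query kept with probability $c_0$.

\begin{algorithm}[ht]
\caption{$\mathsf{RelativeTV}(\eps,\gamma)$}\label{alg:main}
\begin{algorithmic}[1]
\State $\widehat d_0\gets$ frequency of $\mathcal C_0$ among $\lceil L^2/\eps\rceil$ strings drawn from $\pi$
\For{$j=1,\dots,J$}
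\For{each of $\lceil L^{26}\kappa_j/\eps\rceil$ independent runs}
\State Draw a first window $y_0$ at scale $\kappa_j$. If it does not close, the run has value $0$.
\State Otherwise apply Theorem~\ref{thm:core} at the root $y_0$, with $f(t)=F(\tau t)/\tau$ and accuracy $\gamma/\Lambda^4$.
\Statex\hspace{3em}Clip its output $Y$ to $[0,2m]$. The run has value $\tau Y$.
\EndFor
\State $\widehat d_j\gets$ average value of the runs
\EndFor
\State\Return $\widehat d=\widehat d_0+\dots+\widehat d_J$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Problem~\ref{prob} can be solved with
\[
\Big(\frac{n\sigma^2}{\eps^2}+\frac{nK_*}\eps\Big)\cdot\log^{O(1)}(n/\eps)\cdot\exp\big(\gamma^{-2}\log^{O(1)}(1/\gamma)\big)
\]
queries, up to a constant factor, to the noisy prefix distribution oracles for $\pi$ and $\mu$.
\end{theorem}
\begin{proof}
Each call to Theorem~\ref{thm:core} in Algorithm~\ref{alg:main} makes at most $\Gamma$ sample and tilt queries. We simulate them with an accuracy $\xi=1/\Gamma$ so small that the call agrees with an exact execution except with probability $m^{-2}$.

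\emph{Bias.} Fix $1\le j\le J$, and let $\mathcal E$ be the event that the first window closes. Lemma~\ref{lem:rare} gives $\Pr[\mathcal E]\le Cd/\kappa$. If $\mathcal E$ fails, then $B_\kappa\le2$, so $B_{s_j}<\frac12$ by~\eqref{eq:scales}. Thus $\mathcal C_j\subseteq\mathcal E$.

Averaged over $y_0$, the string generated by the process has law $\pi$. On $\mathcal C_j$, the log-ratio $Z$ is the sum of $\Delta$ over all windows plus the sum approximated by $\tau U$. The variable $H$ omits only the first window. So $|Z-\tau(H+U)|\le2\tau$ on $\mathcal C_j$, outside the negligible event that some window has $|\Delta|>\tau$. Up to a negligible term, Theorem~\ref{thm:core} now gives
\begin{align*}
\big|\E\widehat d_j-\E[F(Z);\mathcal C_j]\big|
&\le C\Big(\frac\gamma{\Lambda^4}\,\E[|Z|;\mathcal C_j]+\tau\Pr[\mathcal C_j]+\frac\tau m\Pr[\mathcal E]\Big)\\
&\le C\Big(\frac\gamma{\Lambda^4}\,\E[|Z|;\mathcal C_j]+\frac d{L^2}\Big).
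\end{align*}
The term $\frac\tau m\Pr[\mathcal E]$ also covers the simulation error, because values lie in $[0,2m\tau]$. By Lemma~\ref{lem:sat}(b) and $J\le L$, these bounds sum to at most $C\gamma d$.

Next, $\E\widehat d_0=\Pr[\mathcal C_0]$ is within $2\gamma d$ of $\E[F(Z);\mathcal C_0]$, by Lemma~\ref{lem:sat}(a). On $\mathcal C_\infty$ we have $B_{s_J}\le2$, so $\E[F(Z);\mathcal C_\infty]\le C\gamma\eps$ by Lemma~\ref{lem:tilt}(a). In view of~\eqref{eq:rep}, $|\E\widehat d-d|\le C\gamma(d+\eps)$.

\emph{Variance.} A run has second moment at most $(2m\tau)^2\Pr[\mathcal E]\le CL^{22}\kappa d$. Hence $\Var[\widehat d_j]\le Cd\eps/L^4$ for $j\ge1$. Also $\Var[\widehat d_0]\le Cd\eps/L^2$. Since $1/L\le\gamma$, we conclude that $\E|\widehat d-d|\le C\gamma(d+\eps)$.

\emph{Queries.} A run consists of at most $\Gamma$ passes, each of which generates or measures part of one string. It therefore makes $n\Gamma$ token draws in expectation, including rejected ones, and each is a fresh draw from some $p_v$. By~\eqref{eq:price}, the edges drawn have expected total price at most $n\Gamma(\sigma^2/\kappa^2+K_*/\kappa)$.

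A pass examines only edges drawn in the same run. Conditionally on the past, it spends at most $\Gamma c_\kappa(e)$ expected queries on each. This includes the tests at coarser scales $s$, since $c_s\le c_\kappa$. Charging every drawn edge for every pass, a run costs $n\Gamma(\sigma^2/\kappa^2+K_*/\kappa)$ expected queries.

There are at most $2L^{26}\kappa/\eps$ runs, and $\kappa\ge\eps/L^4$. So class $j$ costs $n\Gamma(\sigma^2/\eps^2+K_*/\eps)$ expected queries. Class $0$ costs $n\Gamma(\sigma^2+K_*)/\eps$.

Finally, run the algorithm with $\gamma$ divided by a large constant, and stop it if it exceeds a large constant multiple of this query bound. Markov's inequality gives the theorem.
\end{proof}

\begin{corollary}\label{cor:main}
With probability at least $\frac9{10}$, one can distinguish $d\le\eps$ from $d\ge(1+\gamma)\eps$ using $\tO_\gamma(n\sigma^2/\eps^2+nK_*/\eps)$ queries. With the same probability, one can estimate an unknown $d>0$ within a factor $1\pm\gamma$ using $\tO_\gamma(n\sigma^2/d^2+nK_*/d)$ queries. For prefix samplers these bounds are $\tO_\gamma(nK/\eps^2)$ and $\tO_\gamma(nK/d^2)$.
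\end{corollary}
\begin{proof}
For the test, use accuracy $\gamma/8$ and compare $\widehat d$ with $(1+\gamma/2)\eps$.

For the estimate, try $\eps=2^{-i}$ for $i=1,2,\dots$ with accuracy $\gamma/4$, take the median of $O(i)$ repetitions, and stop at the first median that is at least $\eps$. All medians are accurate with probability at least $\frac9{10}$. In that case the procedure stops once $\eps\le d/2$, and it can stop only when $\eps\le2d$. Its error is then at most $\frac34\gamma d$.

For samplers, take $\sigma^2=K$.
\end{proof}

\subsection{Lower bound}\label{ssec:lower}

An additive lower bound need not imply a relative one, because its hard instances may have $d\gg\eps$. We use the following bound for tolerant testing.

\begin{proposition}[{\cite[Theorem 1.2]{CJKL22}}]\label{prop:tolerance}
For all sufficiently large $k$ and sufficiently small $\eta>0$, distinguishing $\TV(P,Q)\le\eta$ from $\TV(P,Q)\ge2\eta$ with probability $\frac45$, for distributions on $k$ points, requires $\Omega(k/(\eta^2\log k))$ independent samples.
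\end{proposition}

\begin{theorem}\label{thm:lower}
Let $\eps$ be sufficiently small, $n\ge2\log_2(1/\eps)$, $K\ge2$ and $\sigma^2\le K$. Distinguishing $d\le\eps$ from $d\ge2\eps$ with probability $\frac9{10}$ requires
\[
\Omega\Big(\frac n\eps+\frac{n\sigma^2}{\eps^2\log K}\Big)\text{ noisy queries},\qquad\text{and}\qquad\Omega\Big(\frac{nK}{\eps^2\log K}\Big)\text{ sampler queries}.
\]
For $\sigma\le1$, it requires $\Omega(n/\eps+n\sigma^2/\eps^2)$ queries even for $4$-bounded oracles on a binary alphabet.
\end{theorem}
\begin{proof}
\emph{The term $n/\eps$.} Let $k=\lfloor\log_2\frac1{2\eps}\rfloor$, and let $\mu$ output $k$ uniform bits followed by zeros. Either $\pi=\mu$, or $\pi$ is obtained by changing one of the last $n-k$ bits in one of the $2^k$ strings, chosen uniformly. In the second case $d\ge2\eps$. For any query, even with exact logits, at most one of these $2^k(n-k)$ changes alters the answer. So $\Omega(n/\eps)$ queries are needed.

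\emph{Bounded noise.} By the first part we may assume $\eps\le\sigma^2\le1$. Let $\mu$ be uniform on $\{0,1\}^n$. Let $\pi$ have independent bits of mean $(1+t)/2$, where $t=0$ or $t=C\eps/\sqrt n\le\sigma/2$. For a suitable $C$, the second case has $d\ge2\eps$. The oracle reports the probability $(1+\sigma S)/2$ for the token $1$, where $S$ is a random sign of mean $t/\sigma$. It is unbiased and $4$-bounded, with relative variance $(\sigma^2-t^2)/(1-t^2)\le\sigma^2$. Distinguishing the two laws of $S$ takes $\Omega(\sigma^2/t^2)=\Omega(n\sigma^2/\eps^2)$ queries. For $\sigma=1$ the oracle is a sampler, so this also proves the theorem for bounded $K$.

\emph{Large $K$.} We use the embedding of~\cite{PTXZ26}. Given $P,Q$ on $\{1,\dots,K-1\}$, mix each equally with the uniform distribution. This halves their distance and makes their supports known. At an all-zero prefix, $\pi$ emits $0$ with probability $1-1/n$, and otherwise emits a draw from the mixed $P$. After a nonzero token it emits zeros. Define $\mu$ from $Q$ in the same way. Then $d=\frac12(1-(1-1/n)^n)\TV(P,Q)$, a known constant-order multiple of $\TV(P,Q)$.

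Answer each query with the empirical distribution of $M=\lceil K/\sigma^2\rceil$ next-token draws, which has relative variance at most $\sigma^2$. A sampler is the case $M=1$. A query consumes at most $M/n$ samples from $P$ or $Q$ in expectation. By Markov's inequality, a tester with $q$ queries yields a tester for $(P,Q)$ with $10qM/n$ samples and success probability $\frac45$. Proposition~\ref{prop:tolerance} gives $q=\Omega(nK/(M\eps^2\log K))$.
\end{proof}

\section{Conclusion}

At any fixed relative accuracy, the TV distance between two autoregressive models takes $\widetilde\Theta(nK/d^2)$ next-token samples to estimate. With bounded logit noise it takes $\widetilde\Theta(n/d+n\sigma^2/d^2)$ queries. The quadratic cost of scoring individual sequences is therefore avoidable, even for very small distances.

Three limitations remain. The dependence on $\gamma$ is exponential, and we make no claim that it is optimal. For unbounded noise with $\sigma^2\ll Kd$, the upper and lower bounds differ by up to a factor $K$. Finally, the nested simulation produces a large power of $\log(n/d)$, so a practical estimator would need a more economical way of conditioning.

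\end{document}
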